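\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf{1}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}

\title{\Large\textbf{Propensity score weighting one world at a time: a counterexample and a short proof of the corrected weighted g-formula}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When positivity fails in a longitudinal study, one may wish to compare two treatment regimes among the subjects who could follow both. McClean and D\'iaz formalize this comparison as a cumulative cross-world weighted effect, and their main theorem equates it with a difference of two weighted g-formulas. That theorem is false as stated, so we cannot prove it at full strength. We exhibit two structural models with independent errors, positivity and full covariate overlap that have the same observed distribution and effects of opposite sign. We then prove a corrected theorem with the same hypotheses and the same formula, in which each potential outcome is weighted along its own covariate history. The proof takes about a page. One classical identity for the probability of following a regime yields both the natural propensity scores and the g-formula, without nested conditional expectations or a positivity assumption. The original conclusion follows whenever the two regimes generate the same covariates.
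\end{abstract}

\section{Introduction}

Weighting by a function of the propensity score is a standard response to positivity violations. With one treatment decision, trimming and overlap weights move the target to subjects who could receive either treatment \citep{crump2009,li2018}. With several decisions, later propensity scores depend on covariates that earlier treatments may have changed, and adjustment for such covariates can create bias \citep{rosenbaum1984,robins1986}.

\bigskip

One response is to change the intervention, as with incremental interventions, modified treatment policies and flip interventions \citep{kennedy2019,diaz2023,mcclean2025flip}. Another is to keep the regime and ask which part of its counterfactual distribution the data determine. \citet[Proposition 1]{cao2026} identifies the counterfactual mean on those baseline histories from which every continuation is supported. \citet[Corollary 2.7]{overgaard2026} show that, without positivity, inverse weighting recovers the part of the g-formula distribution that is absolutely continuous with respect to the observed distribution.

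\bigskip

\citet{mcclean2025}, henceforth MD, keep two static regimes $a$ and $a'$ and give each subject a single weight that reflects both. Let $X^a$ and $Y^a$ be the covariate history and outcome under $a$. Let $V$ and $V'$ be products over time of weights applied to the propensity scores for $a$ and $a'$, respectively; Section~\ref{sec:effects} gives the definitions. MD's \emph{cumulative cross-world weighted effect} is
\begin{equation}\label{eq:psi}
    \psi := \bbE\big\{ (Y^a - Y^{a'})\, V(X^a)\, V'(X^{a'}) \big\}.
\end{equation}
Their main result, Theorem 1, asserts that $\psi$ equals a difference $\Psi$ of two weighted g-formulas. We know of no argument for it other than theirs.

\subsection{Our contributions}

Our aim was a simpler proof of this theorem. We fall short of the statement as printed, because it is false. Proposition~\ref{prop:counter} shows that, under MD's hypotheses, $\psi$ is not determined by the observed distribution, so no other formula could take the place of $\Psi$. To our knowledge this has not been pointed out before, although the obstruction is of the same kind as the recanting witness in mediation analysis \citep{avin2005}.

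\bigskip

Under the same hypotheses, Theorem~\ref{thm:id} shows that $\Psi$ equals the \emph{same-path weighted effect}
\begin{equation}\label{eq:theta}
    \theta := \bbE\big\{ Y^a\, V(X^a)\, V'(X^a) \big\} - \bbE\big\{ Y^{a'}\, V(X^{a'})\, V'(X^{a'}) \big\}.
\end{equation}
This allows any number of timepoints, any covariate distributions, non-smooth weights and arbitrary positivity violations. It contains every true instance of MD's theorem, since those are exactly the instances with $\psi=\theta$.

\bigskip

The proof is simpler than MD's argument, which has two recursions. The first identifies the natural propensity scores through ratios of joint densities. The second passes through nested conditional expectations and tracks a positivity event at each level. We replace both with one product identity, Lemma~\ref{lem:follow}, whose induction step is a single conditioning. Two consecutive instances of the identity give the natural propensity scores, and the last instance gives the g-formula.

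\bigskip

The ingredients are not ours. The product identity is the coarsening-at-random form of sequential randomization that underlies inverse probability weighting \citep{vanderlaan2003}. The inclusion of future natural treatment values in exchangeability conditions follows \citet{richardson2013}. Comparing the observed and g-formula distributions by a change of measure is also standard, and the version closest to ours is that of \citet{overgaard2026}, whose causal statement assumes positivity. What we add is the counterexample, the corrected statement, and the observation that this one identity proves all of it.

\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the model. Section~\ref{sec:effects} defines the weights, states MD's claim and refutes it. Section~\ref{sec:id} states the corrected theorem and recovers the original in special cases, and Section~\ref{sec:discussion} discusses the consequences. The appendix has complete proofs, which use no result from MD.

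\subsection{Mathematical notation}

For a sequence $O_1,\dots,O_T$, write $\overline O_t=(O_1,\dots,O_t)$ and $\underline O_t=(O_t,\dots,O_T)$. A function of $\overline x_t$ may be applied to a whole path $x=\overline x_T$, in which case it reads the first $t$ entries. All functions are measurable, $\one(\cdot)$ is an indicator, and empty products equal one.

\section{Setup for longitudinal data}\label{sec:setup}

We work in MD's model. An observation is $(X_1,A_1,\dots,X_T,A_T,Y)$, with covariates $X_t\in\bbR^d$, treatments $A_t\in\{0,1\}$ and outcome $Y\in\bbR$. With $H_t=(\overline X_t,\overline A_{t-1})$, it is generated from exogenous variables $U$ by the nonparametric structural equation model (NPSEM)
\[
    X_t=f_{X,t}(A_{t-1},H_{t-1},U_{X,t}),\qquad A_t=f_{A,t}(H_t,U_{A,t}),\qquad Y=f_Y(A_T,H_T,U_Y).
\]

Fix regimes $a=\overline a_T$ and $a'=\overline a_T'$. Running the covariate and outcome equations with the treatments set to $a$ produces $X^a=(X_1^a,\dots,X_T^a)$ and $Y^a$. The \emph{natural treatment value} is $A_t^a=f_{A,t}\{(\overline X_t^a,\overline a_{t-1}),U_{A,t}\}$. In MD's notation, $X_t^a=X_t(\overline a_{t-1})$, $A_t^a=A_t(\overline a_{t-1})$ and $Y^a=Y(\overline a_T)$.

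\subsection{Causal assumptions}

Let $I_t=\one(\overline A_t=\overline a_t)$, with $I_0=1$. The structural equations imply consistency:
\begin{equation}\label{eq:consistency}
    (\overline X_t,A_t)=(\overline X_t^a,A_t^a)\ \text{ when } I_{t-1}=1,\qquad Y=Y^a\ \text{ when } I_T=1.
\end{equation}
The only restriction on the exogenous variables is MD's Assumption 1.

\begin{assumption}[Strong sequential randomization]\label{asmp:ssr}
For every $t\le T$,
\[
    U_{A,t}\ind(\underline U_{X,t+1},\underline U_{A,t+1},U_Y)\mid H_t .
\]
\end{assumption}

\section{Cross-world and same-path weighted treatment effects}\label{sec:effects}

The natural and observed propensity scores for $a$ are the functions
\begin{align*}
    p_t(\overline x_t)&=\bbP(A_t^a=a_t\mid \overline X_t^a=\overline x_t),\\
    \pi_t(\overline x_t)&=\bbP(A_t=a_t\mid \overline X_t=\overline x_t,\overline A_{t-1}=\overline a_{t-1}),
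\end{align*}
and $p_t',\pi_t'$ are defined in the same way from $a'$.\footnote{We follow Section 3 of MD. The conditioning sets printed in their introduction differ slightly. The two definitions give the same scores in our counterexample.}

\bigskip

Following MD, a score is zero at histories where its conditioning event cannot occur. For covariates that need not be discrete, we read this convention through densities. Fix a $\sigma$-finite measure $\lambda_t$ dominating the laws of $\overline X_t^a$ and $\overline X_t^{a'}$, such as their sum, and let $\ell_t$ be the density of $\overline X_t^a$. By \eqref{eq:consistency}, the measure $\bbP(\overline X_t\in\cdot\,,I_{t-1}=1)$ has a density $\ell_t^{\mathrm{obs}}\le\ell_t$. We set $p_t=0$ where $\ell_t=0$ and $\pi_t=0$ where $\ell_t^{\mathrm{obs}}=0$, and likewise for $a'$. The proof of Theorem~\ref{thm:id} uses only the consequence
\begin{equation}\label{eq:convention}
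    p_t=\pi_t=0\quad\text{wherever }\ell_t=0.
\end{equation}

Given weight functions $w_t,w_t':[0,1]\to\bbR$, define three functions of a covariate path:
\[
    V=\prod_{t=1}^T w_t(p_t),\qquad V'=\prod_{t=1}^T w_t'(p_t'),\qquad W=\prod_{t=1}^T w_t(\pi_t)\,w_t'(\pi_t').
\]
This completes the definitions of $\psi$ and $\theta$ in \eqref{eq:psi} and \eqref{eq:theta}. MD require that, for all $t$ and $\overline x_t$,
\begin{equation}\label{eq:condition}
    \pi_t(\overline x_t)\,\pi_t'(\overline x_t)=0\ \implies\ w_t\{\pi_t(\overline x_t)\}\,w_t'\{\pi_t'(\overline x_t)\}=0.
\end{equation}
The overlap weights $w_t(p)=w_t'(p)=p$ are an example. Their observed-data functional is
\begin{equation}\label{eq:Psi}
\begin{split}
    \Psi:={}&\int \bbE(Y\mid \overline A_T=a,\overline X_T=x)\,W(x)\prod_{t=1}^T \bbP(dx_t\mid\overline a_{t-1},\overline x_{t-1})\\
    &-\int \bbE(Y\mid \overline A_T=a',\overline X_T=x)\,W(x)\prod_{t=1}^T \bbP(dx_t\mid\overline a_{t-1}',\overline x_{t-1}),
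\end{split}
\end{equation}
where the integrands are zero wherever $W=0$.

\begin{claim}[MD, Theorem 1]
Under the NPSEM, Assumption~\ref{asmp:ssr} and condition \eqref{eq:condition}, $\psi=\Psi$.
\end{claim}

\subsection{The cross-world effect is not identified}

The effect $\psi$ multiplies $Y^a$ by a function of $X^{a'}$. It therefore depends on how the two counterfactual worlds are coupled, and Assumption~\ref{asmp:ssr} does not determine that coupling.

\begin{proposition}[Non-identification]\label{prop:counter}
Suppose $\overline a_{T-1}\ne\overline a_{T-1}'$, take overlap weights, and fix $\delta\in\bbR$. There are two NPSEMs, $M_+$ and $M_-$, with mutually independent exogenous variables, that satisfy Assumption~\ref{asmp:ssr} and have the following properties.
\begin{enumerate}
    \item They have the same observed distribution. Under it, all propensity scores lie in $[1/4,3/4]$, each $X_t$ is independent of the observed past, and $\Psi=4^{-T}(1-\delta)$.
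    \item In $M_+$, $\psi=4^{-T}(1-\delta)$.
    \item In $M_-$, $Y^a-Y^{a'}=-\delta$ almost surely and $\psi=-4^{-T}\delta$.
\end{enumerate}
\end{proposition}

For example, take $T=2$, $a=(1,1)$ and $a'=(0,0)$. If $\delta=1/2$, treatment lowers every subject's outcome in $M_-$ and $\psi=-1/32$, yet $\Psi=1/32$. If $\delta=0$, then $Y^a=Y^{a'}$ in $M_-$, yet $\Psi=1/16$. In the second case every weighted mean of $Y^a-Y^{a'}$ is zero. Hence no other reading of the subject's weight in \eqref{eq:psi} can rescue the claim.

\bigskip

MD themselves note, in their Section 4.1, that $\Psi$ collapses to zero when the covariates have disjoint supports under the two regimes, and they add a common support assumption to prevent this. That assumption does not repair the claim. All covariate density ratios in Proposition~\ref{prop:counter} equal one.

\begin{remark}[The step that fails]
At ``Timepoint 2'' of MD's proof, the factor $w_2(\pi_2)w_2'(\pi_2')$ is written without its arguments and moved outside an expectation given $(X_1,A_1=a_1,X_2)$. The argument of $\pi_2'$ there should be $(X_1,X_2^{a'})$. The conditioning fixes $X_2^a$ but not $X_2^{a'}$, so the step substitutes one for the other. This substitution turns $\psi$ into $\theta$.
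\end{remark}

\section{Identification}\label{sec:id}

Let $\Pi_t=\prod_{s=1}^t\pi_s$. The following lemma says that $\Pi_t(X^a)$ is the probability of following $a$ through time $t$, given all the counterfactual covariates, the potential outcome and the later natural treatments. It involves no division, so it needs no positivity.

\begin{lemma}\label{lem:follow}
Suppose the NPSEM and Assumption~\ref{asmp:ssr} hold, and let $0\le t\le T$. For every nonnegative function $G$ of $(X^a,Y^a,A_{t+1}^a,\dots,A_T^a)$,
\[
    \bbE(I_t\,G)=\bbE\{\Pi_t(X^a)\,G\}.
\]
\end{lemma}

Our main result keeps the hypotheses and the right-hand side of MD's claim.

\begin{theorem}[Identification of same-path weighted effects]\label{thm:id}
Under the NPSEM, Assumption~\ref{asmp:ssr} and condition \eqref{eq:condition},
\[
    \theta=\Psi
\]
whenever the two expectations defining $\theta$ exist and are finite. This holds for every choice of regular conditional distributions in \eqref{eq:Psi}.
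\end{theorem}

The proof has two steps. First, Lemma~\ref{lem:follow} at $t$ and $t-1$ shows that the natural and observed scores agree up to and including the first zero, so that $VV'=W$. Second, the lemma at $T$ shows that the law of $(X^a,Y^a)$ agrees with the g-formula distribution where $\Pi_T>0$, and $W$ vanishes everywhere else. The second step also settles the dependence of the formula on versions of conditional distributions, an issue studied for general treatments by \citet{gill2001}.

\begin{remark}
The variables $\underline U_{A,t+1}$ in Assumption~\ref{asmp:ssr} are needed only for the first step. If they are omitted, the same proof gives Lemma~\ref{lem:follow} for functions of $(X^a,Y^a)$. Thus $\Psi=\bbE\{Y^aW(X^a)\}-\bbE\{Y^{a'}W(X^{a'})\}$ under standard sequential randomization, whenever these expectations are finite.
\end{remark}

\subsection{When the two effects coincide}

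The original conclusion holds if the weights do not depend on the world in which they are evaluated.

\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:id}, suppose that $V(X^a)=V(X^{a'})$ and $V'(X^a)=V'(X^{a'})$ almost surely. Then $\psi=\Psi$. In particular, this holds if $X^a=X^{a'}$ almost surely, and hence if $\overline a_{T-1}=\overline a_{T-1}'$.
\end{corollary}

For overlap weights, Corollary~\ref{cor:original} and Proposition~\ref{prop:counter} decide the claim for every pair of regimes. It holds in all models with integrable potential outcomes if and only if the regimes agree before the last timepoint, as they trivially do when $T=1$. MD's Remark 1 anticipates that unaffected covariates remove the cross-world difficulty, but attributes this to equality in distribution. That is not enough, since $X^a$ and $X^{a'}$ have the same distribution in $M_-$.

\section{Discussion}\label{sec:discussion}

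MD's weighted g-formula has a causal interpretation under their assumptions, and it follows from a single product identity. The interpretation is $\theta$, a difference between two means that may weight the same subject differently. In general it is not a weighted mean of individual effects, and it can be nonzero when treatment changes nobody's outcome. The effect $\psi$ does vanish in that case, but it is not identified.

\bigskip

MD's efficiency theory concerns the observed-data functional $\Psi$. We have not re-examined it, and our counterexample bears only on its causal interpretation: a consistent estimator of $\Psi$ estimates $\theta$. Inference about $\psi$ calls for bounds or for further assumptions, for example on the joint law of the two counterfactual worlds.

\begin{thebibliography}{99}

\bibitem[Avin et~al.(2005)]{avin2005}
C.~Avin, I.~Shpitser, and J.~Pearl.
Identifiability of path-specific effects.
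In \emph{Proceedings of the 19th International Joint Conference on Artificial Intelligence}, pages 357--363, 2005.

\bibitem[Cao(2026)]{cao2026}
C.~Cao.
Where the data end and the mechanism begins: doubly robust causal digital twins for treatment strategies.
arXiv:2610.31706, 2026.

\bibitem[Crump et~al.(2009)]{crump2009}
R.~K. Crump, V.~J. Hotz, G.~W. Imbens, and O.~A. Mitnik.
Dealing with limited overlap in estimation of average treatment effects.
\emph{Biometrika}, 96(1):187--199, 2009.

\bibitem[D\'iaz et~al.(2023)]{diaz2023}
I.~D\'iaz, N.~Williams, K.~L. Hoffman, and E.~J. Schenck.
Nonparametric causal effects based on longitudinal modified treatment policies.
\emph{Journal of the American Statistical Association}, 118(542):846--857, 2023.

\bibitem[Gill and Robins(2001)]{gill2001}
R.~D. Gill and J.~M. Robins.
Causal inference for complex longitudinal data: the continuous case.
\emph{The Annals of Statistics}, 29(6):1785--1811, 2001.

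\bibitem[Kennedy(2019)]{kennedy2019}
E.~H. Kennedy.
Nonparametric causal effects based on incremental propensity score interventions.
\emph{Journal of the American Statistical Association}, 114(526):645--656, 2019.

\bibitem[Li et~al.(2018)]{li2018}
F.~Li, K.~L. Morgan, and A.~M. Zaslavsky.
Balancing covariates via propensity score weighting.
\emph{Journal of the American Statistical Association}, 113(521):390--400, 2018.

\bibitem[McClean and D\'iaz(2025)]{mcclean2025}
A.~McClean and I.~D\'iaz.
Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations.
arXiv:2507.10774, 2025.

\bibitem[McClean et~al.(2025)]{mcclean2025flip}
A.~McClean, A.~W. Levis, N.~Williams, and I.~D\'iaz.
Longitudinal weighted and trimmed treatment effects with flip interventions.
arXiv:2506.09188, 2025.

\bibitem[Overgaard and Pedersen(2026)]{overgaard2026}
T.~L. Overgaard and J.~Pedersen.
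Bootstrap-free inference for clone-censor-weight analyses.
arXiv:2612.36834, 2026.

\bibitem[Richardson and Robins(2013)]{richardson2013}
T.~S. Richardson and J.~M. Robins.
Single world intervention graphs (SWIGs): a unification of the counterfactual and graphical approaches to causality.
Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

\bibitem[Robins(1986)]{robins1986}
J.~M. Robins.
A new approach to causal inference in mortality studies with a sustained exposure period: application to control of the healthy worker survivor effect.
\emph{Mathematical Modelling}, 7:1393--1512, 1986.

\bibitem[Rosenbaum(1984)]{rosenbaum1984}
P.~R. Rosenbaum.
The consequences of adjustment for a concomitant variable that has been affected by the treatment.
\emph{Journal of the Royal Statistical Society, Series A}, 147(5):656--666, 1984.

\bibitem[van~der Laan and Robins(2003)]{vanderlaan2003}
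M.~J. van~der Laan and J.~M. Robins.
\emph{Unified Methods for Censored Longitudinal Data and Causality}.
Springer, 2003.

\end{thebibliography}

\newpage
\appendix

\section*{Appendix}

Appendix~\ref{app:counter} constructs the counterexample. Appendix~\ref{app:id} proves the identification results and can be read independently.

\section{Proofs for Section~\ref{sec:effects}}\label{app:counter}

\subsection{Proposition~\ref{prop:counter}}

\begin{proof}
Choose $k<T$ with $a_k\ne a_k'$. Let $S=U_{X,k+1}$ be uniform on $\{-1,1\}$ and let the $U_{A,t}$ be uniform on $[0,1]$, all independent. The other exogenous variables are constant. For $t\ne k+1$, put $X_t=0$ and $A_t=\one(U_{A,t}\le1/2)$. With $c=1$ in $M_+$ and $c=-1$ in $M_-$, the remaining equations are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & $X_{k+1}$ & $A_{k+1}$ & $Y$\\
\midrule
If $A_k=a_k$ & $cS$ & $a_{k+1}$ iff $U_{A,k+1}\le 1/2$ & $X_{k+1}-\delta$\\
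If $A_k=a_k'$ & $S$ & $a_{k+1}'$ iff $U_{A,k+1}\le(2+X_{k+1})/4$ & $-X_{k+1}$\\
\bottomrule
\end{tabular}
\end{center}
Assumption~\ref{asmp:ssr} holds because $U_{A,t}$ is independent of $(H_t,\underline U_{X,t+1},\underline U_{A,t+1},U_Y)$. In both models $X_{k+1}$ is a uniform sign independent of the observed past, and no other equation involves $c$. The observed distributions therefore agree.

On the two possible covariate paths, all natural and observed scores equal $1/2$, except that $p_{k+1}'=\pi_{k+1}'=(2+x_{k+1})/4$. Hence
\[
    V(x)=2^{-T},\qquad V'(x)=2^{-T}(1+x_{k+1}/2),\qquad W(x)=4^{-T}(1+x_{k+1}/2).
\]
The two outcome regressions in \eqref{eq:Psi} are $x_{k+1}-\delta$ and $-x_{k+1}$, so
\[
    \Psi=4^{-T}\sum_{s=\pm1}\tfrac12\,(2s-\delta)(1+s/2)=4^{-T}(1-\delta).
\]
On the other hand, $Y^a-Y^{a'}=(1+c)S-\delta$ and $X_{k+1}^{a'}=S$, so
\[
    \psi=4^{-T}\,\bbE\big[\{(1+c)S-\delta\}(1+S/2)\big]=4^{-T}\Big(\frac{1+c}{2}-\delta\Big).\qedhere
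\]
\end{proof}

\begin{remark}
The failure is not special to overlap weights. Take $T=2$ and $\delta=0$ in $M_-$. For arbitrary weights, $\psi=0$ and the same calculation gives
\[
    \Psi=w_1(\tfrac12)\,w_1'(\tfrac12)\,w_2(\tfrac12)\,\big\{w_2'(\tfrac34)-w_2'(\tfrac14)\big\}.
\]
This is nonzero for trimming at $1/3$ and for the weights $1-e^{-20p}$ of MD's data analysis.
\end{remark}

\section{Proofs for Section~\ref{sec:id}}\label{app:id}

\subsection{Lemma~\ref{lem:follow}}

\begin{proof}
The case $t=0$ is trivial. For $t\ge1$, run the structural equations forward from $H_t$ with the treatments set to $a_t,\dots,a_T$. On $\{I_{t-1}=1\}$ this reproduces $(X^a,Y^a,A_{t+1}^a,\dots,A_T^a)$, so $I_{t-1}G$ is a function of $(H_t,\underline U_{X,t+1},\underline U_{A,t+1},U_Y)$. As $A_t$ is a function of $(H_t,U_{A,t})$, Assumption~\ref{asmp:ssr} gives $A_t\ind I_{t-1}G\mid H_t$. Together with \eqref{eq:consistency}, this yields
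\[
    \bbE(I_t\,G)=\bbE\{\bbP(A_t=a_t\mid H_t)\,I_{t-1}\,G\}=\bbE\{I_{t-1}\,\pi_t(X^a)\,G\}.
\]
Now apply the case $t-1$ to $\pi_t(X^a)\,G$.
\end{proof}

\subsection{Theorem~\ref{thm:id}}

\begin{proof}
\textbf{The weights.} Let $h\ge0$ be a function of $\overline x_t$. By \eqref{eq:consistency}, $I_t=I_{t-1}\one(A_t^a=a_t)$. Lemma~\ref{lem:follow} at $t$ and at $t-1$, followed by the definition of $p_t$, gives
\[
    \bbE(\Pi_{t-1}\,\pi_t\,h)=\bbE(I_t\,h)=\bbE\{\Pi_{t-1}\,\one(A_t^a=a_t)\,h\}=\bbE(\Pi_{t-1}\,p_t\,h),
\]
with all functions evaluated at $X^a$. Thus $\Pi_{t-1}\pi_t=\Pi_{t-1}p_t$ holds $\lambda_t$-almost everywhere on $\{\ell_t>0\}$, and it holds on $\{\ell_t=0\}$ by \eqref{eq:convention}. It therefore holds almost surely at both $X^a$ and $X^{a'}$, as does its counterpart for $a'$.

Along either path, then, $(p_t,p_t')=(\pi_t,\pi_t')$ up to and including the first $t$ with $\pi_t\pi_t'=0$. If there is such a $t$, both $VV'$ and $W$ vanish by \eqref{eq:condition}. If there is none, they agree factor by factor. Hence
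\[
    \theta=\bbE\{Y^a\,W(X^a)\}-\bbE\{Y^{a'}\,W(X^{a'})\}.
\]

\noindent\textbf{The laws.} Let $P^a$ be the law of $(X^a,Y^a)$. For any choice of regular conditional distributions, let
\[
    Q^a(dx,dy)=\bbP(dy\mid\overline A_T=a,\overline X_T=x)\prod_{t=1}^T\bbP(dx_t\mid\overline a_{t-1},\overline x_{t-1}).
\]
Then
\[
    \Pi_T(x)\,P^a(dx,dy)=\bbP(\overline X_T\in dx,\ Y\in dy,\ \overline A_T=a)=\Pi_T(x)\,Q^a(dx,dy).
\]
The first equality is Lemma~\ref{lem:follow} at $T$ together with \eqref{eq:consistency}, and the second is the chain rule for the observed distribution. So $P^a=Q^a$ on $\{\Pi_T>0\}$, and $W=0$ off this set by \eqref{eq:condition}. The $P^a$-integrable function $yW(x)$ is therefore $Q^a$-integrable with the same integral. Integrating out $y$ shows that $\bbE\{Y^aW(X^a)\}$ is the first integral in \eqref{eq:Psi}. The same argument for $a'$ gives the second.
\end{proof}

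\subsection{Corollary~\ref{cor:original}}

\begin{proof}
Under the hypothesis, the weight in \eqref{eq:psi} and the two weights in \eqref{eq:theta} are almost surely equal, so $\psi=\theta=\Psi$. The last assertion holds because $X^a$ depends on $a$ only through $\overline a_{T-1}$.
\end{proof}

\end{document}
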